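# Personalised Differential Privacy: Many Joins, Each with Its Own Error

Claude

*Autonomous unpublished manuscript*

## Abstract

Personalised differential privacy (PDP) gives every individual a privacy budget of their own. ProPer, the system with which it was introduced, cannot trace budgets through joins and has no general guarantee of accuracy. We show that on a static database PDP is compatible with both joins and accuracy.

We give a mechanism, satisfying pure PDP, for a workload of $T$ counting queries, each of which may be a different equi-join of $k$ selections from the database. With high probability it answers every query $q$ to within

$$\tilde O\Big(\sqrt{(\mu+1/\varepsilon)^{k-1}\,q(D)/\varepsilon}\Big).$$

Here $q(D)$ is the true answer, $\mu$ is the largest number of records sharing a join key in $q$, and $\varepsilon\le1$ is the least budget that $q$ can touch. For fixed $k$ the hidden factor is polylogarithmic in $T$ and in the number of possible records. Apart from that factor, the bound depends neither on the rest of the database nor on how often an individual is queried. For uniform budgets and $\mu\ge1/\varepsilon$ it is optimal up to the hidden factor, in the worst case over workloads. A similar bound holds for arbitrary join conditions, given valid public bounds on fan-out.

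The workload is fixed in advance, although it may contain every equi-join query up to a given length. The mechanism is not computationally efficient.

**Keywords** differential privacy, provenance, joins, query release

## 1. Introduction

A query about a small group should not use up the privacy of everybody else. Ebadi, Sands and Schneider [11] made this precise with personalised differential privacy, in which each record $r$ has its own privacy level $\mathscr E(r)$. Their system ProPer traces each derived row to the individual it came from, charges that individual, and silently drops those whose budgets run out.

They left two problems open. The first is *joins*. Provenance must be affine, meaning that a row depends on at most one individual. They report that extending the scheme to joins breaks privacy. The second is *utility*. Once records can vanish silently, it is unclear what an answer says about the database.

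**Why Joins Defeat a Ledger** Consider a registry in which both patients and doctors are private. For many combinations of diagnosis, region and month, an analyst wants the number of patients seen by a doctor with some attribute. Each query concerns a small and mostly new group of patients, but the same specialists occur in nearly all of them. A ledger soon exhausts the specialists' budgets, and once they are dropped every later answer is wrong. This would happen even if dropping them were perfectly private.

Other methods do not cover this situation. Methods for individual join queries [8, 17] pay polynomially in the number of queries when composed. Methods for large workloads have error that grows with the whole database [3, 16] or the whole join [15], which swamps a small query. Error that scales with each query's own answer has been obtained for queries without joins [14].

**Joins with Local Error** We present a mechanism, Rejoin, that provides pure PDP (§2) for workloads of join queries on a static database. Write $\tilde O$ for a factor polylogarithmic in the number of queries, the number of possible records and the inverse failure probability, with the arity $k$ fixed.

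- For arbitrary join conditions, each query $q$ is answered to within $\tilde O(\sqrt{\Delta_q\,q(D)})$. Here $\Delta_q$ is a public bound on the fan-out of $q$, scaled by the budgets (Theorem 3.3). Accuracy requires all these bounds to be valid, while privacy holds regardless.
- For equi-joins no bounds need be supplied, and the error stated in the abstract holds on every database (Theorem 3.5).
- For uniform budgets $\varepsilon$, both bounds are tight up to the hidden factor on workloads of equi-joins with at least $1/\varepsilon$ records per key (§6.2).

The quantity $\sqrt{\Delta_q\,q(D)}$ is the usual bound on the error of a *non-private* survey that samples each individual $r$ with probability $\mathscr E(r)$. Rejoin comes within a polylogarithmic factor of it on exponentially many joins at once. We know of no earlier guarantee of this kind for $k\ge2$, even with approximate privacy and uniform budgets.

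The workload is fixed beforehand, but it may consist of all equi-join programs of at most $b$ bits, at a cost polynomial in $b$. A client can then ask such queries adaptively and indefinitely without further loss of privacy.

We define the queries and state the results in §3, describe the mechanism in §4, and analyse it in §5. Equi-joins, optimality and limitations are treated in §6, and related work in §7.

## 2. Personalised Differential Privacy

Let $\mathrm{Rec}$ be a set of $N\ge2$ possible records. A *database* is a subset $D\subseteq\mathrm{Rec}$. Duplicates can be distinguished by serial numbers. We fix a public budget function $\mathscr E:\mathrm{Rec}\to(0,1]$. Larger budgets may be lowered to 1.

**Definition 2.1** ([11]). *A mechanism $M$ with finitely many outputs provides* $\mathscr E$-differential privacy *if*

$$\Pr[M(D)=o]\le e^{\mathscr E(r)}\Pr[M(D')=o]$$

*for every output $o$ and all $D,D'$ that differ exactly in the record $r$.*

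**Composition** If mechanisms are run in sequence, each chosen in the light of earlier outputs, then the likelihood ratios multiply and the budget functions add. Post-processing is free.

**Distance** We measure the distance between databases by the total budget of the individuals on which they differ:

$$d(X,Y)=\sum_{r\in X\triangle Y}\mathscr E(r).$$

This is a metric, bounded by $N$. We write $\mathrm{wt}(X)=d(X,\emptyset)$.

## 3. Queries with Non-Affine Provenance

**Definition 3.1** (Join query). *A* join query *of arity at most $k$ assigns a weight $q[\tau]\ge0$ to every set $\tau$ of between $1$ and $k$ records. Its answer on $D$ is*

$$q(D)=\sum_{\tau\subseteq D}q[\tau].$$

For example, take a select–project–join–union expression over multisets in which each row combines at most $k$ private records. Let $q[\tau]$ be the number of rows whose provenance is exactly $\tau$. Then $q(D)$ counts the result, apart from a public constant. The affine case is $k=1$.

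**Definition 3.2** (Fan-out). *For nonempty $J\subseteq D$ let $q_J(D)=\sum_{J\subseteq\tau\subseteq D}q[\tau]$. The* fan-out *of $q$ on $D$ is*

$$\mathsf{fan}(q,D)=\max_{\emptyset\ne J\subseteq D}\ \frac{q_J(D)}{\prod_{r\in J}\mathscr E(r)},$$

*and is $0$ if $D$ is empty.*

To interpret this, sample each $r\in D$ independently with probability $\mathscr E(r)$, and weight each surviving row by its inverse probability of survival. The resulting estimate of $q(D)$ has variance

$$\sum_{\tau,\tau'\subseteq D}q[\tau]\,q[\tau']\Big(\prod_{r\in\tau\cap\tau'}\mathscr E(r)^{-1}-1\Big)\ \le\ 2^k\,\mathsf{fan}(q,D)\,q(D).$$

Throughout, $T$ is the number of queries, $\beta\in(0,\frac12]$ is a failure probability, and $\Lambda=\log_2(NT/\beta)$. Constants in exponents are absolute.

**Theorem 3.3** (Arbitrary joins). *Let $\mathcal Q$ be a set of $T$ join queries of arity at most $k$, with public numbers $\Delta_q>0$. There is a mechanism that provides $(\mathscr E/2)$-differential privacy and outputs numbers $(a_q)_{q\in\mathcal Q}$ with the following property. If $\mathsf{fan}(q,D)\le\Delta_q$ for all $q\in\mathcal Q$, then with probability at least $1-\beta$,*

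$$|a_q-q(D)|\le(k\Lambda)^{O(k^2)}\sqrt{\Delta_q\,q(D)}\qquad\text{for all }q\in\mathcal Q.$$

In particular, for any $\zeta>0$ the answers have relative error $\zeta$ and additive error $(k\Lambda)^{O(k^2)}\Delta_q/\zeta$.

For equi-joins the mechanism can find the bounds $\Delta_q$ by itself.

**Definition 3.4** (Equi-join). *An* equi-join *of arity $j$ consists of:*

- *a tree on $\{1,\dots,j\}$;*
- *a nonempty selection $P_i\subseteq\mathrm{Rec}$ for each node $i$;*
- *a key function $\kappa_{e,i}$ on $\mathrm{Rec}$ for each edge $e$ and each endpoint $i$ of $e$;*
- *an arbitrary predicate on $\mathrm{Rec}^j$.*

*It counts the tuples $(x_1,\dots,x_j)\in D^j$ that satisfy the predicate, have $x_i\in P_i$ for all $i$, and have $\kappa_{e,i}(x_i)=\kappa_{e,i'}(x_{i'})$ for every edge $e=\{i,i'\}$.*

*Its* multiplicity *$\mu(q,D)$ is the largest number of records of $D\cap P_i$ with a common value of $\kappa_{e,i}$, over all $e$ and $i\in e$. It is $0$ if $j=1$. We write $\varepsilon_q$ for the least budget of a record in $\bigcup_iP_i$.*

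Cyclic joins are included, since further equalities can be placed in the predicate.

**Theorem 3.5** (Equi-joins). *Let $\mathcal Q$ be a set of $T$ equi-joins of arity at most $k$. There is a mechanism providing $\mathscr E$-differential privacy with the following property. On every database $D$, with probability at least $1-\beta$, every $q\in\mathcal Q$ is answered to within*

$$(k\Lambda)^{O(k^2)}\sqrt{\big(\mu(q,D)+1/\varepsilon_q\big)^{j-1}\,q(D)/\varepsilon_q},$$

*where $j$ is the arity of $q$.*

## 4. Rejoin: Witnesses and Proxies

### 4.1 Overview of Rejoin

Rejoin keeps no ledger. It maintains public answers that are nearly correct for *some* database close to $D$. We call such a database a *witness*. Each round halves the distance from $D$ to the nearest witness, and adds a little to the error.

Suppose first that there are no joins. The current answers need correcting only for the individuals on which $D$ and the witness differ. A small sample of those individuals describes the correction for all queries at once. The exponential mechanism can choose a description this short privately. Its choice will be right only for a new witness, but that witness is much closer to $D$.

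With joins, a sample of the differing individuals no longer determines the correction, because they join with the rest of the database. In the registry, one specialist changes the answers for many patient groups, in ways that depend on private patient records.

We therefore publish a sample only as a *proxy* for the differing individuals. Substituting the proxy into one argument of each join leaves queries of lower arity, which we answer recursively. Two points need care.

First, a proxy chosen privately may be wrong about the real database. We never evaluate it there. The recursive call works within the public set of witnesses for which the proxy is right.

Second, two witnesses can each produce few rows while their union produces very many. We compare witnesses through their intersection, so that rows which exist only in the union never arise.

### 4.2 Preliminary Definitions and Notation

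A *$j$-form* is a function $g:\mathrm{Rec}^j\to\mathbb R_{\ge0}$. A $0$-form is a number. For a tuple $X=(X_1,\dots,X_j)$ of sets of records, put

$$g(X)=\sum_{x\in X_1\times\dots\times X_j}g(x).$$

For $I\subseteq\{1,\dots,j\}$ and $x_I\in\prod_{i\in I}X_i$, let $g(x_I;X)$ be the same sum with the positions in $I$ fixed to $x_I$. Put $\mathscr E(x_I)=\prod_{i\in I}\mathscr E(x_i)$. We write $X_{-i}$ for $X$ with position $i$ omitted.

**Definition 4.1.** *The pair $(g,X)$ is* $(F,\Delta)$-bounded *if $g(X)\le F$ and $g(x_I;X)\le\Delta\,\mathscr E(x_I)$ for all nonempty $I$ and all $x_I\in\prod_{i\in I}X_i$.*

Boundedness is preserved when the sets $X_i$ shrink. Each form $g$ will come with numbers $F_g\ge\Delta_g>0$. We then say simply *bounded*, and measure errors in the unit $\lambda_g=\sqrt{F_g\Delta_g}$.

Given tuples $X$ and $Y$, put $C_i=X_i\cap Y_i$. Telescoping $g(X)-g(C)$ and $g(Y)-g(C)$ gives

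$$
\begin{aligned}
g(X)=g(Y)&+\sum_{i=1}^j g(C_1,\dots,C_{i-1},\,X_i\setminus Y_i,\,X_{i+1},\dots,X_j)\\
&-\sum_{i=1}^j g(C_1,\dots,C_{i-1},\,Y_i\setminus X_i,\,Y_{i+1},\dots,Y_j).
\end{aligned}\tag{1}
$$

Call the $2j$ tuples in these sums $Z^1,\dots,Z^{2j}$. Each has a sign and a *difference position* $i$. Each is contained, position by position, in $X$ or in $Y$.

We fix the following parameters.

$$h=\lceil\log_2N\rceil,\qquad B=4k(h+1),\qquad \gamma=B^{-(k+1)},\qquad\theta=\tfrac12(24k)^{-k},$$

$$L=\ln\frac{8B^{k+1}T(N+1)^k}{\beta},\qquad p=\frac{\gamma\theta}{8L},\qquad\Gamma=\frac{4L}p,\qquad m_0=\frac L{\gamma\theta},$$

$$\theta_j=(24k)^j\theta,\qquad\rho_j=(B\Gamma)^j,\qquad P=\rho_k+km_0.$$

Then $\theta_j\le\frac12$ for $j\le k$. Also $B$, $\Gamma$ and $m_0$ are at most $(k\Lambda)^{O(k)}$, so $P\le(k\Lambda)^{O(k^2)}$.

### 4.3 Witnesses

A *witness space* is a public finite set $W$ in which each element $w$ has a *base* $b(w)\subseteq\mathrm{Rec}$. Its distance from the database is

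$$\delta(W)=\min_{w\in W}d(D,b(w)),\qquad\delta(\emptyset)=\infty.$$

Rejoin reads $D$ only through the following operation.

**Selection** Given witness spaces $W_S$ indexed by the subsets $S\subseteq\mathrm{Rec}$, output $S$ with probability proportional to

$$N^{-|S|}\exp(-\gamma\,\delta(W_S)).$$

If all the spaces are empty, output $\emptyset$. The selection *succeeds* if its output $S$ satisfies

$$\delta(W_S)\le\delta(W_{S^*})+\frac{|S^*|\ln N+1+L}{\gamma}\qquad\text{for every }S^*.\tag{2}$$

**Lemma 4.2.** *A selection provides $2\gamma\mathscr E$-differential privacy, and succeeds with probability at least $1-e^{-L}$.*

*Proof.* Emptiness does not depend on $D$, so assume that some space is nonempty. Adding or removing $r$ changes each finite $\delta(W_S)$ by at most $\mathscr E(r)$. Each weight, and hence their sum, changes by a factor of at most $e^{\gamma\mathscr E(r)}$. This proves privacy.

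Let $S^*$ minimise the right side of (2), and let $\omega$ be its weight. An outcome $S$ violating (2) has weight at most $N^{-|S|}\,\omega\,e^{-1-L}$. Since $\sum_SN^{-|S|}=(1+1/N)^N\le e$, these outcomes have total weight at most $\omega e^{-L}$. ∎

### 4.4 Proxies

Fix a list of at most $T$ $j$-forms, where $1\le j\le k$, and a position $i$. For $S\subseteq\mathrm{Rec}$, define the $(j-1)$-form

$$g^S(x_{-i})=\sum_{x_i\in S}\frac{g(x)}{p\,\mathscr E(x_i)}.$$

**Definition 4.3** (Proxy). *The set $S$ is a* proxy *for $X$ at position $i$ if, for every $g$ in the list, $(g^S,X_{-i})$ is $(\Gamma F_g,\Gamma\Delta_g)$-bounded and*

$$|g^S(X_{-i})-g(X)|\le\Gamma\lambda_g.$$

A proxy need not be a subset of $X_i$.

**Lemma 4.4.** *If $(g,X)$ is bounded for every $g$ in the list, then $X$ has a proxy at position $i$ of size at most $2p\,\mathrm{wt}(X_i)$.*

*Proof.* Put each $r\in X_i$ into $S$ independently with probability $p\mathscr E(r)$. By Markov's inequality the size bound fails with probability at most $1/2$.

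We use Bernstein's inequality in the following form. A sum of independent variables in $[0,M]$, with mean at most $A$, is within $\sqrt{2AML}+\frac23ML$ of its mean, except with probability $2e^{-L}$.

Fix $g$, a possibly empty set $I$ of positions other than $i$, and $x_I\in\prod_{l\in I}X_l$. The quantity $g^S(x_I;X_{-i})$ is a sum of independent variables with mean $g(x_I;X)$. Boundedness, applied to $I\cup\{i\}$, shows that each variable lies in $[0,\Delta_g\mathscr E(x_I)/p]$. Note that $L/p\ge1$.

If $I$ is empty, take $A=F_g$. Since $\Delta_g\le\lambda_g\le F_g$, the deviation is at most $3(L/p)\lambda_g\le\Gamma\lambda_g$, and the sum is at most $\Gamma F_g$.

If $I$ is nonempty, take $A=\Delta_g\mathscr E(x_I)$. The sum is at most $A+3(L/p)A\le\Gamma A$.

There are at most $T(N+1)^{k-1}$ choices of $g$, $I$ and $x_I$. All these estimates therefore hold except with probability at most $1/4$, and a suitable $S$ exists. ∎

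### 4.5 The Mechanism

**Definition 4.5** (Instance). *A* $j$-instance of radius $m$ *consists of a witness space $W$, a tuple of sets $X(w)=(X_1(w),\dots,X_j(w))$ for each $w\in W$, and a list of at most $T$ $j$-forms with their numbers $F_g,\Delta_g$. We require $m\ge m_0$ and, for all $w$, $i$ and $g$, that*

$$d(X_i(w),b(w))\le m\qquad\text{and}\qquad(g,X(w))\text{ is bounded}.$$

*For answers $a=(a_g)$, put*

$$W[a]=\{w\in W:\ |a_g-g(X(w))|\le\rho_j\lambda_g\text{ for all }g\}.$$

**The procedure $\mathsf{Solve}_j$** takes a $j$-instance. If $j=0$ it returns $a_g=g$. Otherwise it sets $a_g=0$ for all $g$, and $\sigma=4k\Gamma\rho_{j-1}$. For $s=0,\dots,h$ it performs the following round, with $R=R_s=2^{h-s}\cdot4m$.

1. Let $V$ be the set of pairs $v=(w,Y)$, where $w\in W$ and $Y$ is a $j$-tuple of sets, such that for all $i$ and $g$,
$$d(Y_i,b(w))\le R,\qquad(g,Y)\text{ is bounded},\qquad|a_g-g(Y)|\le s\sigma\lambda_g.$$
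The base of $v$ is $b(w)$. Let $Z^1(v),\dots,Z^{2j}(v)$ be the tuples of (1) formed from $X(w)$ and $Y$.

2. For $u=1,\dots,2j$, with $i$ the difference position of $Z^u$:

   (a) Select $S$ using the spaces $V_S=\{v\in V:\ S\text{ is a proxy for }Z^u(v)\text{ at position }i\}$.

   (b) Call $\mathsf{Solve}_{j-1}$ with space $V_S$, tuples $Z^u(v)_{-i}$, radius $2R$, and forms $g^S$ with numbers $\Gamma F_g,\Gamma\Delta_g$. Let $c^u=(c^u_g)$ be the result.

   (c) Replace $V$ by $V_S[c^u]$, as defined for that $(j-1)$-instance.

3. Add $\sum_u\pm c^u_g$ to each $a_g$, with the signs of (1).

After the last round it returns $a$.

**Rejoin** fixes a total order on $\mathrm{Rec}$ and treats each $j=1,\dots,k$ separately. For $q\in\mathcal Q$, define the $j$-form

$$g_q(x_1,\dots,x_j)=\begin{cases}q[\{x_1,\dots,x_j\}]&\text{if }x_1<\dots<x_j,\\0&\text{otherwise.}\end{cases}$$

For a single set $X$, write $X^j$ for the tuple $(X,\dots,X)$. Starting from $F_q=N\Delta_q$, Rejoin repeats the following pass $h+1$ times.

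1. Let $W$ consist of all $X\subseteq\mathrm{Rec}$ such that $(g_q,X^j)$ is $(F_q,\Delta_q)$-bounded for every $q$. The witness $X$ has base $X$ and tuple $X^j$.
2. Run $\mathsf{Solve}_j$ with radius $m_0$, obtaining $(a_q)$.
3. Replace each $F_q$ by $\max\{\Delta_q,\ a_q+P\sqrt{F_q\Delta_q}\}$.

The estimate for this $j$ is the last $a_q$ if that is at least $10P^2\Delta_q$, and $0$ otherwise. The output for $q$ is the sum of its $k$ estimates.

## 5. Rejoin Is Private and Accurate

The main lemma says that $\mathsf{Solve}_j$ finds answers that fit a witness almost as close to $D$ as the best one available.

**Lemma 5.1.** *On every $j$-instance with $j\le k$, the procedure $\mathsf{Solve}_j$ is well defined and makes at most $B^j$ selections. Suppose that the instance has radius $m$, that $\delta(W)\le m$, and that all the selections succeed. Then the output $a$ satisfies*

$$\delta(W[a])\le\delta(W)+\theta_jm.$$

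We prove it in Appendix A, and first derive the theorem.

*Proof of Theorem 3.3.*

**Privacy.** Every object constructed by Rejoin is determined by the public inputs and the outcomes of earlier selections. There are at most $k(h+1)B^k=B^{k+1}/4$ selections. By Lemma 4.2 and composition, together they provide $(\mathscr E/2)$-differential privacy. They all succeed with probability at least $1-B^{k+1}e^{-L}\ge1-\beta$.

Assume from now on that they do, and that $\mathsf{fan}(q,D)\le\Delta_q$ for all $q$. Fix $j$, and put $f_q=g_q(D^j)$. This is the part of $q(D)$ contributed by provenance sets of size $j$.

**One pass.** If $x_I$ has a repeated entry then $g_q(x_I;D^j)=0$. Otherwise, with $J$ its set of entries,

$$g_q(x_I;D^j)\le q_J(D)\le\Delta_q\mathscr E(x_I).$$

So whenever $f_q\le F_q$ for all $q$, we have $D\in W$ and $\delta(W)=0$. Lemma 5.1 then gives $X\in W$ with $d(X,D)\le m_0$ and

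$$|a_q-g_q(X^j)|\le\rho_j\sqrt{F_q\Delta_q}\qquad\text{for all }q.$$

Removing $D\setminus X$ from $D$ lowers $g_q$ by at most $j\Delta_q\mathrm{wt}(D\setminus X)$. Since $X\in W$, the same holds with $X$ and $D$ exchanged. Hence $|g_q(X^j)-f_q|\le km_0\Delta_q$, and

$$|a_q-f_q|\le P\sqrt{F_q\Delta_q}.\tag{3}$$

**Successive passes.** Initially $f_q\le\sum_{r\in D}\Delta_q\mathscr E(r)\le N\Delta_q=F_q$. By (3), each updated value $F'_q$ satisfies

$$f_q\le F'_q\le\max\{\Delta_q,\ f_q+2P\sqrt{F_q\Delta_q}\}\le f_q+2P^2\Delta_q+F_q/2.$$

Thus (3) holds in every pass. The last pass follows $h$ updates, so it uses

$$F_q\le2f_q+4P^2\Delta_q+2^{-h}N\Delta_q\le2f_q+5P^2\Delta_q.$$

**Rounding small answers.** Measure in units of $P^2\Delta_q$, and let $y$ be $f_q$ in these units. The last $a_q$ is within $\sqrt{2y+5}$ of $y$.

If it is kept, then $y+\sqrt{2y+5}\ge10$. So $y\ge5$, and the error is at most $\sqrt{3y}$.

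If it is replaced by $0$, then $y-\sqrt{2y+5}<10$. So $y<17$, and the error is $y\le5\sqrt y$.

In both cases the error in the original units is at most $5P\sqrt{\Delta_qf_q}$. Summing over $j$ and applying Cauchy–Schwarz bounds the total error by $5P\sqrt{k\Delta_q\,q(D)}$. ∎

## 6. Equi-Joins and Optimality

### 6.1 Finding the Fan-out Privately

The fan-out of an equi-join is controlled by the frequencies of its keys, and these are queries of arity one.

*Proof of Theorem 3.5.* For each $q$, each edge $e$, each $i\in e$ and each value taken by $\kappa_{e,i}$, form the query that counts the records of $D\cap P_i$ with that value. There are at most $2kNT$ such queries. Each has fan-out at most $1/\varepsilon_q$ on every database.

Apply Theorem 3.3 to them with failure probability $\beta/2$. On success, each true count $n$ and its estimate $\hat n$ satisfy

$$|\hat n-n|\le P_1\sqrt{n/\varepsilon_q}\le\frac n2+\frac{P_1^2}{2\varepsilon_q},$$

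for a public number $P_1$ with $1\le P_1\le(k\Lambda)^{O(1)}$.

Let $\hat\mu_q=2\max(0,\hat n_{\max})+P_1^2/\varepsilon_q$. Here $\hat n_{\max}$ is the largest estimate belonging to $q$, or $0$ if there is none. Then

$$\max\{\mu(q,D),1/\varepsilon_q\}\le\hat\mu_q\le3P_1^2\big(\mu(q,D)+1/\varepsilon_q\big).$$

Let $q$ have arity $j$, and consider the rows that contain a given set $J$ of $l$ records, where $1\le l\le j$. There are at most $j^l$ ways to assign positions to these records. Fill the remaining positions one at a time, each adjacent in the tree to a position already filled. Each then has at most $\hat\mu_q$ choices, so $q_J(D)\le j^l\hat\mu_q^{\,j-l}$.

If $q_J(D)>0$, every member of $J$ has budget at least $\varepsilon_q$. Therefore

$$\mathsf{fan}(q,D)\le\max_{1\le l\le j}\frac{j^l\hat\mu_q^{\,j-l}}{\varepsilon_q^{\,l}}\le\frac{k^k\hat\mu_q^{\,j-1}}{\varepsilon_q}.$$

Take the last expression as $\Delta_q$, and apply Theorem 3.3 to $\mathcal Q$ with failure probability $\beta/2$. This gives the stated error. Each of the two runs provides $(\mathscr E/2)$-differential privacy, whatever the outcome of the first. ∎

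### 6.2 A Matching Lower Bound

For $U\subseteq\mathrm{Rec}$, let $q^U$ be the query that keeps only those provenance sets of $q$ that meet $U$. The next bound is an application of the standard reconstruction argument [7, 10].

**Proposition 6.1.** *Let all budgets equal $\varepsilon$. Let $q$ be a join query, and let $A\subseteq D$ with $|A|\ge1/\varepsilon$. Suppose that every $\tau\subseteq D$ of positive weight contains exactly one member of $A$, and that $q_{\{r\}}(D)\ge\ell>0$ for all $r\in A$.*

*Then there are fewer than $2|A|$ queries $q^U$, with $U\subseteq A$, for which the following holds. If an $\mathscr E$-differentially private mechanism answers all of them to within $\alpha$ with probability at least $7/8$ on every subset of $D$, then*

$$\alpha\ge\frac{\ell}{34}\sqrt{|A|/\varepsilon}.$$

*Proof.* Put $s=\lfloor1/\varepsilon\rfloor$ and $n=\lfloor|A|/s\rfloor$. Choose disjoint groups $A_1,\dots,A_n\subseteq A$ of size $s$, and let $w_i=\sum_{r\in A_i}q_{\{r\}}(D)\ge s\ell$.

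For uniformly random $x\in\{0,1\}^n$, let $D_x$ consist of $D\setminus A$ and the groups with $x_i=1$. Put $z_i=x_iw_i$.

Let $H$ be a Sylvester–Hadamard matrix of order $n'\in[n,2n)$, whose first row is all ones. Pad $z$ with zeros to length $n'$. Let $U_t$ be the union of the groups $A_i$ with $H_{ti}=1$. Then

$$(Hz)_t=2q^{U_t}(D_x)-q^{U_1}(D_x).$$

Accurate answers thus estimate every entry of $Hz$ to within $3\alpha$. Applying $H^{\mathsf T}/n'$ gives $\hat z$ with $\|\hat z-z\|_2^2\le9\alpha^2$. Guess $x_i=1$ exactly when $\hat z_i>w_i/2$. With probability at least $7/8$, at most $36\alpha^2/(s\ell)^2$ guesses are wrong.

Changing $x_i$ changes the probability of any output by a factor of at most $e^{s\varepsilon}\le e$. So each guess is wrong with probability at least $1/(1+e)>1/4$. It follows that

$$\frac n4\le\frac{36\alpha^2}{(s\ell)^2}+\frac n8.$$

Since $ns\ge|A|/2$ and $s\ge1/(2\varepsilon)$, we obtain $\alpha^2\ge\ell^2|A|/(1152\,\varepsilon)$. ∎

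**Example 6.2.** Join $k\ge2$ disjoint tables on a common key. Let the key take $K$ values, with $\mu\ge1/\varepsilon$ records per value in each table. Then $q(D)=K\mu^k$ and $\mathsf{fan}(q,D)=\mu^{k-1}/\varepsilon$. Taking $A$ to be the first table gives

$$\alpha\ge\tfrac1{34}\sqrt{\mu^{k-1}q(D)/\varepsilon}.$$

Each $q^U$ is again an equi-join. On subsets of $D$, its answer, multiplicity and fan-out are at most those of $q$ on $D$. So Theorems 3.3 and 3.5 are tight on these workloads up to the factor $(k\Lambda)^{O(k^2)}$.

### 6.3 Limitations

The results are information-theoretic. The witness spaces have size exponential in $N$, and the factor $(k\Lambda)^{O(k^2)}$ is too large for practical use. Unlike ProPer, Rejoin does not accept new records after it has run.

In Theorem 3.3, one invalid bound $\Delta_q$ voids the accuracy guarantee for the whole workload. Theorem 3.5 has no such condition, but its error is governed by the most frequent key of each query, which can be pessimistic on skewed data.

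## 7. Related Work

We discuss individual accounting, private joins, large workloads, and the sources of our techniques.

**Individual Accounting** ProPer [11] replaced the global budget of PINQ [21] by personal budgets. Feldman and Zrnic [12] developed individual filters for Rényi privacy, and Liu et al. [20] combine such filters with target charging. In these filters a record's charge does not depend on which other records are present, except through published outputs. The number of rows that a record contributes to a join does depend on them.

**Private Joins** R2T [8] answers a single join query with error close to its fan-out on the actual database. Dong, Sun and Yi [9] improve on composition for several queries, but the worst-case dependence on their number remains polynomial. For small workloads these methods are more accurate than ours. Node-stable projections [1] address the related task of bounding fan-out in one given graph.

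The closest work on joins is that of Ghazi, Hu, Kumar and Manurangsi [15]. Under approximate privacy, they answer many linear queries over one fixed join, with error governed by the size and sensitivity of that join. Here every query may use a different join, and its error is governed by its own answer.

**Large Workloads** For queries without joins, exponentially large workloads were treated by Blum, Ligett and Roth [6] and by Hardt and Rothblum [16]. Fitzsimons [13] obtained the square-root additive rate under pure privacy, with sharper logarithmic factors than ours. See also [23, 24] for recent work on linear queries. General low-sensitivity queries can be answered in large numbers with error polynomial in the database size [3].

The closest work on local error is PREM [14], which also concerns queries without joins. It achieves relative error with a polylogarithmic additive term under approximate privacy. Its additive term under pure privacy grows as the square root of the database size.

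**Techniques** Selection is the exponential mechanism [22] with an inverse-sensitivity score [2], weighted by personal budgets as in Jorgensen, Yu and Cormode [18]. The use of small samples as candidates comes from [6]. Sampling the difference between nearby databases appears in the analysis of [13]. Refinement over logarithmically many rounds appears, in other forms, in [4, 14].

Our fan-out is the parameter of Kim and Vu's concentration inequality [19]. Making privacy unconditional while accuracy depends on a hypothesis follows restricted sensitivity [5]. Bounding fan-out by key frequencies follows elastic sensitivity [17].

The new ingredient is the recursion on arity within shrinking witness spaces, which gives Lemma 5.1.

## 8. Conclusion

Affine provenance is not needed for personalised privacy to be useful. On a static database, for any fixed arity, an exponentially large workload of equi-joins can be answered under pure PDP. Up to polylogarithmic factors, each query's error bound depends only on its own answer, its key multiplicity and the budgets it can touch.

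**On Sparse and General Joins** When $\mu<1/\varepsilon$, our upper bound and Proposition 6.1 differ by a further factor of order $(\varepsilon\mu)^{-(k-1)/2}$. We do not know which is closer to the truth. Nor do we know whether public fan-out bounds can be dispensed with for arbitrary join conditions.

**On Live Data** Each selection looks at the whole workload and the whole database. It remains open whether the same accuracy is possible when records arrive over time, or when the queries are not drawn from a class known beforehand.

## A. Proof of Main Lemma (5.1)

We use induction on $j$. For $j=0$ there are no selections and $W[a]=W$. Let $j\ge1$.

**The recursive calls are valid.** Consider a round with parameter $R$, so that $R\ge4m$, and let $v=(w,Y)\in V$. Every $X_i(w)$ and every $Y_i$ is within distance $R$ of $b(w)$. Moreover,

$$(X_i(w)\cap Y_i)\,\triangle\,b(w)\ \subseteq\ (X_i(w)\triangle b(w))\cup(Y_i\triangle b(w)).$$

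So the intersections are within distance $2R$ of $b(w)$. Each tuple $Z^u(v)$ therefore has the following properties.

(i) The set in its difference position $i$ has weight at most $d(X_i(w),Y_i)\le2R$.

(ii) Its other sets are within distance $2R$ of the base of $v$.

(iii) The pair $(g,Z^u(v))$ is bounded for every $g$, because $Z^u(v)$ is contained in $X(w)$ or in $Y$.

By (ii) and the definition of $V_S$, step 2(b) is a call on a $(j-1)$-instance of radius $2R$, whichever $S$ was selected. The total number of selections is at most

$$(h+1)\cdot2j\,(1+B^{j-1})\le B^j.$$

**The invariant.** Now assume that $\delta(W)\le m$ and that all selections succeed. Fix $w^*\in W$ with $d(D,b(w^*))=\delta(W)$. We show by induction on $s$ that

$$\text{the space }V\text{ built in step 1 of round }s\text{ contains a pair }(w^*,Y).\tag{4}$$

For $s=0$, take $Y=(\emptyset,\dots,\emptyset)$. It is bounded and satisfies $g(Y)=0=a_g$. All distances are at most $N\le R_0$, so (4) holds.

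Suppose that (4) holds in round $s$, and write $R=R_s$. At the start of step 2 we have $\delta(V)=\delta(W)$.

**The distance lost in one round.** We claim that each iteration of step 2 increases $\delta(V)$ by at most $3\theta_{j-1}R$. The total increase in the round is then at most

$$2j\cdot3\theta_{j-1}R\ \le\ \theta_jR/4\ \le\ R/8.\tag{5}$$

Assume the claim for the earlier iterations, and consider iteration $u$. Let $v^*$ attain the current value of $\delta(V)$. By (i), (iii) and Lemma 4.4, the tuple $Z^u(v^*)$ has a proxy $S^*$ of size at most $4pR$. Hence $v^*\in V_{S^*}$ and $\delta(V_{S^*})=\delta(V)$.

Since $\ln N\le L$, $1\le L$ and $R\ge4m_0$, inequality (2) gives

$$\delta(V_S)-\delta(V)\ \le\ \frac{4pRL+2L}{\gamma}\ =\ \frac{\theta R}2+2\theta m_0\ \le\ \theta R\ \le\ \theta_{j-1}R.$$

The increases so far are within the total allowed in (5), so $\delta(V_S)\le m+R/8\le2R$. The induction hypothesis for $j-1$ therefore applies to the call in step 2(b), and yields

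$$\delta(V_S[c^u])\le\delta(V_S)+2\theta_{j-1}R.$$

This proves the claim. By (5), at the end of step 2 the space $V$ contains a pair $v=(w,Y)$ with

$$d(D,b(w))\le\delta(W)+\theta_jR/4.\tag{6}$$

**The error added in one round.** The space $V$ only shrinks during step 2, so this pair $v$ survived every iteration. For each $u$, with $S$ the set selected in that iteration, we have

$$|g^S(Z^u(v)_{-i})-g(Z^u(v))|\le\Gamma\lambda_g,\qquad|c^u_g-g^S(Z^u(v)_{-i})|\le\rho_{j-1}\Gamma\lambda_g.$$

The second inequality uses the fact that the error unit of $g^S$ is $\Gamma\lambda_g$. Since $\rho_{j-1}\ge1$, it follows that $|c^u_g-g(Z^u(v))|\le2\Gamma\rho_{j-1}\lambda_g$.

Before step 3 we had $|a_g-g(Y)|\le s\sigma\lambda_g$. By identity (1), after step 3,

$$|a_g-g(X(w))|\ \le\ s\sigma\lambda_g+4j\Gamma\rho_{j-1}\lambda_g\ \le\ (s+1)\sigma\lambda_g\qquad\text{for all }g.\tag{7}$$

**Case 1: $s<h$.** Then $m\le R/8$. Put $Y'=X(w)$. This tuple is bounded, and by (7) it meets the accuracy condition in step 1 of round $s+1$. By (6),

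$$
\begin{aligned}
d(Y'_i,b(w^*))&\le d(X_i(w),b(w))+d(b(w),D)+d(D,b(w^*))\\
&\le m+(m+R/8)+m\ \le\ R/2\ =\ R_{s+1}.
\end{aligned}
$$

So the pair $(w^*,Y')$ establishes (4) for round $s+1$.

**Case 2: $s=h$.** Then $R=4m$ and $(h+1)\sigma=B\Gamma\rho_{j-1}=\rho_j$. By (7) we have $w\in W[a]$, and (6) gives

$$\delta(W[a])\le\delta(W)+\theta_jm.\qquad∎$$
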